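# Exact Approximation Thresholds for a Service Center Location Problem with Self-Interested Customers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well service centers can be located under a budget when customers choose among them and compete for their capacity. If each demand scenario prescribes an arrival order, the best polynomial-time approximation ratio is exactly $1/2$. If customers arrive in random order, capacity is bought in single units and the objective is the number served, it is exactly $\gamma\approx0.5728$. One randomized algorithm attains both ratios, up to any $\varepsilon>0$, against the distributionally-robust optimum with centrally assigned customers. Exceeding either ratio is NP-hard, even when some location decision serves every customer on a first-come first-served basis.

## 1. Introduction

Capacitated location models usually let the planner open facilities and then route demand to them. At a walk-in clinic or a testing site, only the first step is realistic. A customer goes to the best center that still has room, and she may take the only place that a later customer would have accepted.

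Luo (2020) introduced a distributionally-robust location model whose demand follows a maximum attraction principle. Section 2.2 of that paper notes that the model presumes cooperative customers. It asks how to treat service policies such as FIFO, competition for capacity, and fallback to less preferred centers. Two obstacles are anticipated there: the model may become very complicated, and it may need much more customer data.

In this paper, we formulate this noncooperative problem and find its approximation thresholds. Put $c=1-1/e$, and define

$$
\gamma=1-c\kappa=0.57276\ldots,\qquad\text{where }\kappa\in(0,1)\text{ solves }\ \kappa(1+c-\ln\kappa)=2-c. \tag{1}
$$

The left side of the equation increases in $\kappa$, and the root is $\kappa=0.67587\ldots$. For a known scenario distribution, the thresholds are as follows.

| Customer behavior | Threshold |
|---|---|
| Centrally assigned | $1-1/e\approx0.6321$ (known) |
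| Self-interested, random order, unit capacities and scores | $\gamma\approx0.5728$ |
| Self-interested, prescribed order, any capacities and scores | $1/2$ |

Our contributions are the following.

1. One rounding algorithm attains the last two ratios against the cooperative robust optimum (Theorem 1). It uses only the data of the cooperative model. Multiplying the known losses from location and from selfish choice would give only $c/2\approx0.316$ and $c^2\approx0.400$.
2. Both ratios are best possible (Theorem 2). In the hard instances an optimal decision loses nothing to selfish choice, so the whole loss is computational.
3. The same construction shows that the Ranking algorithm for online matching with stochastic rewards has competitive ratio exactly $\gamma$ (Corollary 1).

### Literature review

Location with decision-dependent demand or utility is studied by Basciftci et al. (2021), Luo and Mehrotra (2019) and Luo (2020, 2021), with flows chosen by the planner. The cooperative value of a set of centers is submodular (Nemhauser et al. 1978), and its threshold $1-1/e$ follows from Sviridenko (2004) and Feige (1998). Aziz et al. (2020) and Auricchio et al. (2024) design truthful mechanisms for first-come first-served facilities on a line. Bobbio et al. (2022) and Chen and Csáji (2023) prove hardness results for other capacity planning problems in stable matching.

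FIFO choice is the stockout-based substitution process of Mahajan and van Ryzin (2001). Aouad et al. (2019) obtain a constant factor for inventory planning with uniform prices. Sun and Udwani (2026) study uniform prices under arbitrary demand distributions, and Feldman et al. (2026) study general substitutable choice models. The case of Proposition 1 with unit capacities and scores overlaps with this literature, and we claim no priority for that case. For maximizing the number served, we know of no earlier hardness bound below the $1-1/e$ inherited from maximum coverage.

The closest work in technique is Huang et al. (2023). They prove that Ranking is $0.572$-competitive in the stochastic rewards model of Mehta and Panigrahi (2012), using the primal-dual method of Devanur et al. (2013). The constant $\gamma$ and the gain-splitting function of Section 3.2 come from their analysis. In our terms, they treat centers that open with equal probabilities and customers who share one ranking, and Proposition 2 removes both restrictions. Our reduction uses the partition-system idea of Feige (1998). Its new ingredient is a family of preferences that cause no competition at a planted solution and worst-case competition at inconsistent solutions.

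## 2. Problem Formulation

### 2.1. A model with competing customers

We use the following notation.

| Symbol | Meaning |
|---|---|
| $\mathcal F$ | candidate locations |
| $b_j>0$, $B$ | opening cost of location $j$, and budget |
| $C_j$ | capacity of center $j$, a positive integer |
| $\Omega$ | scenarios, each given as an explicit list of customers |
| $\mathcal F_k$ | locations that customer $k$ accepts |
| $u_{kj}>0$ | score (utility) that $k$ gives to $j\in\mathcal F_k$ |

Each customer has a strict ranking of $\mathcal F_k$ along which her scores do not increase. A set $Y\subseteq\mathcal F$ is *feasible* if $\sum_{j\in Y}b_j\le B$.

Fix $Y$, a scenario and an arrival order. Sort the acceptable pairs $(k,j)$ by decreasing score, then by the arrival of $k$, and then by her ranking. Scan this list, and assign $k$ to $j$ whenever $k$ is unassigned and $j$ is open and not full.

When all scores equal one, this is FIFO service: each customer takes her favorite center with room. In general it gives the unique stable assignment when centers admit applicants by score and break ties by arrival.

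Let $W(Y,\omega)$ be the resulting total utility in scenario $\omega$. Under *prescribed arrivals*, the order is part of the scenario. Under *random arrivals*, it is uniformly random and $W$ includes the expectation over it. The *unit case* is the case in which all capacities and scores equal one.

### 2.2. A distributionally-robust formulation

As in Luo (2020), let $\mathcal P$ consist of the probability vectors $\mu$ on $\Omega$ with $\|\mu-\mu_0\|_1\le d$. The location problem is

$$
\mathrm{OPT}=\max_{Y\text{ feasible}}\ \min_{\mu\in\mathcal P}\ \sum_{\omega}\mu_\omega W(Y,\omega).
$$

For $y\in[0,1]^{\mathcal F}$, define

$$
Q(y,\omega)=\max\Big\{\sum_{k,j}u_{kj}x_{kj}:\ \sum_jx_{kj}\le1,\ \ \sum_kx_{kj}\le C_jy_j,\ \ 0\le x_{kj}\le y_j\Big\}, \tag{2}
$$

where $(k,j)$ ranges over the acceptable pairs of $\omega$. For binary $y$, this is the value of the best central assignment. Let $\mathrm{OPT}^{\rm co}$ be defined like $\mathrm{OPT}$, with $Q(\mathbf 1_Y,\omega)$ in place of $W(Y,\omega)$. Then $\mathrm{OPT}\le\mathrm{OPT}^{\rm co}$.

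### 2.3. Some remarks on the formulation

*Maximum attraction.* Suppose the sets of residents of site $i$ who accept the various locations are nested, with sizes $D_{ij}$. Then exactly $\max_{j\in Y}D_{ij}$ of them accept an open center. Thus the inclusive chain model of Luo (2020) is a special case.

Unlike the recourse problem of that paper, (2) does not send a customer to a center she rejects. Without this restriction no constant guarantee is possible. For example, let $N$ residents accept a center of capacity one, and let just one of them accept a center of capacity $N$. Pooling the demand gives value $N$, although only two residents can be served.

*The unit case.* It includes the problem in which capacity at each location is bought unit by unit, since each unit can be listed as a center.

*Failure of submodularity.* Let the first customer rank $1\succ2\succ3$, and let the second accept only center 2. The sets $\{3\}$, $\{1,3\}$ and $\{2,3\}$ each serve one customer, while $\{1,2,3\}$ serves two.

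*Lotteries.* Our robust guarantee concerns a random decision, with $\mu$ chosen before the draw. This is necessary: for fixed rational $d\in(0,2)$, it is NP-hard to decide whether $\mathrm{OPT}>0$. Given a set cover instance with $N$ elements, $N$ large, create for each element a one-customer scenario of nominal mass $d/(2N-2)$. Put the remaining mass on an empty scenario. The adversary can move mass $d/2$, so exactly the covers have positive value. Maehara (2015) proves a similar result for conditional value at risk.

## 3. A Rounding Algorithm for Both Arrival Models

In Sections 3.1 and 3.2 we fix a scenario and omit $\omega$. We also fix $y\in[0,1]^{\mathcal F}$ and an optimal solution $x$ of (2). The random set $R$ contains each $j$ independently with probability $y_j$.

### 3.1. A guarantee for every arrival order

Fix the order. Let $U_k(Y)$ be the utility of customer $k$, and let $W_j(Y)$ be the total utility obtained at center $j$. The following monotonicity is standard in stable matching.

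**Lemma 1.** *Let $Y\subseteq Y'$. At every stage of the scan:*

*(a) each customer assigned under $Y$ is assigned under $Y'$;*

*(b) the load of each $j\in Y$ under $Y'$ is at most its load under $Y$.*

*Consequently, $U_k(Y)\le U_k(Y')$, and $W_j(Y')\le W_j(Y)$ for $j\in Y$.*

*Proof.* Use induction, and let $(k,j)$ be the next pair. Suppose it is assigned under $Y$ while $k$ is unassigned under $Y'$. By (b), $j$ has room under $Y'$, so the pair is assigned there too. This preserves (a).

Suppose next that $j\in Y$ has equal loads in the two runs and the pair is assigned under $Y'$. By (a), $k$ is unassigned under $Y$, so the pair is assigned there too. This preserves (b).

For the last statement, stop the scan after the pairs of score at least $\lambda$, and integrate over $\lambda>0$. ∎

The accounting in the next proof is that of Vetta (2002) for utility games.

**Proposition 1.** *For any capacities, scores and fixed arrival order, $\mathbb E\,W(R)\ge Q(y)/2$.*

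*Proof.* We first show that, for $j\notin Y$,

$$
y_jW_j(Y\cup\{j\})\ \ge\ \sum_kx_{kj}\big(u_{kj}-U_k(Y)\big)^+. \tag{3}
$$

Stop both scans after the pairs of score at least $\lambda>0$. Let $n$ be the load of $j$, and let $A=\{k:u_{kj}\ge\lambda>U_k(Y)\}$.

If $n=C_j$, the capacity constraint gives $\sum_{k\in A}x_{kj}\le ny_j$. Otherwise $j$ always had room, so every member of $A$ is assigned under $Y\cup\{j\}$ but not under $Y$. By Lemma 1(a), the total load has then grown by at least $|A|$. By Lemma 1(b), it has grown by at most $n$. Since $x_{kj}\le y_j$, we again get $\sum_{k\in A}x_{kj}\le ny_j$. Integrating over $\lambda$ proves (3).

Independence, (3) and Lemma 1 now give

$$
\mathbb E\,W(R)=\sum_jy_j\,\mathbb E\,W_j(R\cup\{j\})
\ge\sum_{k,j}x_{kj}\big(u_{kj}-\mathbb E\,U_k(R\setminus\{j\})\big)
\ge Q(y)-\mathbb E\,W(R).\qquad∎
$$

### 3.2. A guarantee for random arrivals

Define

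$$
s=\frac{1-\kappa}{c}=0.5127\ldots,\qquad \beta=-\frac{\ln\kappa}{c}=0.6197\ldots,\qquad
g(t)=\begin{cases}c\kappa/(1-ct),&0\le t\le s,\\ c,&s<t\le1,\end{cases}
$$

and put $g(\infty)=1$. Equation (1) gives

$$
\int_0^1g(t)\,dt=-\kappa\ln\kappa+c(1-s)=\gamma,\qquad \frac{\beta+c(1-s)}{1+\beta}=\gamma. \tag{4}
$$

Let $\nu$ be the measure on $[0,1]$ with density $g'$ on $[0,s]$ and an atom of mass $1/e$ at $1$. Then $1-g(t)=\nu([t,1])$ for $t\in[0,1]\cup\{\infty\}$, and $\nu$ has total mass $\gamma$. The Appendix proves the following inequality.

**Lemma 2.** *Let $m:[0,1]\to[0,1]$ be nonincreasing, and let $q$ be measurable with $0\le q\le e^{-m}$. Then*

$$
J:=\int_0^1g(t)\big(1-q(t)\big)\,dt+\int\Big[\big(e^{m(\tau)}-1\big)\int_0^\tau q(t)\,dt-m(\tau)\Big]\nu(d\tau)\ \ge\ 0.
$$

**Proposition 2.** *In the unit case with random arrivals, $\mathbb E\,W(R)\ge\gamma\,Q(y)$.*

*Proof.* Give the customers independent uniform arrival times $t_k\in[0,1]$, and reveal $R$ gradually. An arriving customer goes down her ranking and skips the locations inspected earlier. She inspects the others until she finds an open one. A location inspected earlier is closed or full, so this is FIFO service.

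Each location is inspected at most once. We may therefore decide an inspection of $j$ by $k$ with a separate independent coin $X_{kj}$ of mean $y_j$, without changing the law of the process.

Let $T_j$ be the inspection time of $j$, with $T_j=\infty$ if there is none. Let $\alpha_k$ be $g(t_k)$ times the sum of $y_j$ over the locations that $k$ inspects. Since $\sum_kx_{kj}\le y_j$,

$$
\mathbb E\,W(R)=\sum_jy_j\Pr(T_j<\infty)
=\mathbb E\Big[\sum_k\alpha_k+\sum_jy_j\big(1-g(T_j)\big)\Big]
\ge\sum_k\mathbb E\Big[\alpha_k+\sum_jx_{kj}\big(1-g(T_j)\big)\Big]. \tag{5}
$$

Fix $k$, and condition on the times and coins of all other customers. Let $\theta_j$ be the inspection time of $j$ when $k$ is deleted.

We have $T_j\le\theta_j$ for all $j$, by induction over arrivals. Indeed, suppose a customer inspects $j$ in the run without $k$. Then her coins fail at all uninspected locations that she prefers to $j$. In the run with $k$, the uninspected locations form a subset of those in the first run. Hence either $j$ has already been inspected or she reaches it.

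With $j$ ranging over $\mathcal F_k$, put

$$
m_0=\sum_jx_{kj},\qquad m(\tau)=\sum_{j:\,\theta_j>\tau}x_{kj},\qquad q(t)=\prod_{j:\,\theta_j>t}(1-y_j).
$$

These functions satisfy the assumptions of Lemma 2. If $k$ arrives at time $t$, she is served with probability $1-q(t)$. Thus $\mathbb E\,\alpha_k=\int_0^1g(1-q)\,dt$.

Fix $t<\tau$, and list her locations with $\theta_j>\tau$ as $j_1,\dots,j_n$, in her order of preference. Put $z_i=\sum_{l\ge i}x_{kj_l}$. Let $\pi_i$ be the probability that she inspects $j_i$ when she arrives at time $t$.

To remain unserved she must reach $j_i$ and fail at $j_i,\dots,j_n$. Hence $q(t)\le\pi_ie^{-z_i}$, and

$$
\sum_ix_{kj_i}\pi_i\ \ge\ q(t)\sum_i(z_i-z_{i+1})e^{z_i}\ \ge\ q(t)\big(e^{m(\tau)}-1\big).
$$

Adding the locations with $\theta_j\le\tau$, we obtain

$$
\sum_jx_{kj}\Pr(T_j\le\tau)\ \ge\ m_0-m(\tau)+\big(e^{m(\tau)}-1\big)\int_0^\tau q(t)\,dt.
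$$

Integrate this against $\nu$. The $k$th term on the right of (5) is then at least $\gamma m_0+J\ge\gamma m_0$. Summing over $k$ finishes the proof. ∎

### 3.3. The algorithm and its performance

The budget is handled by partial enumeration, a standard device for knapsack constraints.

**Algorithm 1.** The input includes a rational $\varepsilon\in(0,1)$. Put $L=\lceil4/\varepsilon^3\rceil$.

1. For each feasible $S$ with $|S|<L$, record the candidate $y=\mathbf 1_S$.
2. For each feasible $S$ with $|S|=L$, put $\bar b=\min_{j\in S}b_j$. Record a maximizer of $\min_{\mu\in\mathcal P}\sum_\omega\mu_\omega Q(y,\omega)$ over $y\in[0,1]^{\mathcal F}$, subject to
$$\sum_jb_jy_j\le B,\qquad y_j=1\ \ (j\in S),\qquad y_j=0\ \ (j\notin S,\ b_j>\bar b).$$
3. Let $y$ be the candidate with the largest value of this objective. Put each $j$ in $R$ independently with probability $(1-\varepsilon)y_j$.
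4. Return $Y=R$ if $R$ is feasible, and $Y=\emptyset$ otherwise.

**Theorem 1.** *For fixed $\varepsilon$, Algorithm 1 runs in polynomial time and returns a feasible random set $Y$ with*

$$
\min_{\mu\in\mathcal P}\sum_\omega\mu_\omega\,\mathbb E\,W(Y,\omega)\ \ge\ (1-\varepsilon)^2\rho\cdot\mathrm{OPT}^{\rm co}.
$$

*Here $\rho=1/2$ in general, and $\rho=\gamma$ in the unit case with random arrivals.*

*Proof.* Each problem in Step 2 becomes a linear program after the minimization over $\mu$ is dualized. An optimal cooperative set either appears in Step 1 or is feasible in Step 2, with $S$ its $L$ most expensive members. So the selected $y$ has value at least $\mathrm{OPT}^{\rm co}$.

We claim that $\Pr(R\text{ feasible}\mid j\in R)\ge1-\varepsilon$ whenever $y_j>0$. This is clear for candidates from Step 1. For the others, put $b'_i=\min\{b_i,\bar b\}$ and $B'=\sum_ib'_iy_i\ge L\bar b$.

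On the support of $y$, costs were reduced only in $S$, where $y=1$. Hence $\sum_{i\in R}b'_i\le B'$ implies feasibility. The sum over $R\setminus\{j\}$ has mean at most $(1-\varepsilon)B'$ and variance at most $\bar bB'$, and $b'_j\le\varepsilon B'/2$. Chebyshev's inequality bounds the failure probability by $4\bar b/(\varepsilon^2B')\le\varepsilon$.

Fix a scenario and an order, and condition on $j\in R$. Both $W_j(R)$ and the indicator of feasibility are nonincreasing in the other coordinates, the former by Lemma 1. Nonincreasing functions of independent variables are nonnegatively correlated (Harris 1960). Summing over $j$ gives $\mathbb E\,W(Y,\omega)\ge(1-\varepsilon)\mathbb E\,W(R,\omega)$.

Finally, $Q((1-\varepsilon)y,\omega)\ge(1-\varepsilon)Q(y,\omega)$. Propositions 1 and 2 therefore give $\mathbb E\,W(Y,\omega)\ge(1-\varepsilon)^2\rho\,Q(y,\omega)$ in every scenario. ∎

## 4. Matching Hardness of Approximation

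Throughout this section all costs, capacities and scores equal one, and $d=0$. We write $\rho=1/2$ for prescribed arrivals and $\rho=\gamma$ for random arrivals.

### 4.1. Two random markets

Fix a positive integer $I$. Let $h$ be a large integer, and put $r=h^{4I+2}$. Asymptotic notation refers to $h\to\infty$ with $I$ fixed.

There are $r$ customers. Every center has a *position* in $[r]$ and a *label* from a finite set. Make the following independent random choices.

- Choose $\iota\in[I]$ uniformly, and put $\eta=h^{-4\iota}$.
- Choose a uniform shift in $\mathbb Z_r$ for each label. The *owner* of a center is the customer whose index is its position plus the shift of its label, modulo $r$.
- Given $\eta$, let each customer *mark* each label with probability $\eta$.

Each customer also has an ordered list of *targets*, which depends on the market.

**Market A (prescribed arrivals).** Customers arrive in the order $1,\dots,r$. The targets of customer $k$ are $r,r-1,\dots,k+1$.

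**Market B (random arrivals).** Put $a=1/(1+\beta)$. The customers of index at most $a\beta r$ are *loyal* and have no targets. The others are *roaming*. Their targets are the loyal customers, in increasing order of index.

In both markets a customer accepts the following centers, ranked in this order, with remaining ties broken by a fixed rule:

1. her own centers whose labels she marks;
2. her targets' centers whose labels she marks, in the order of the targets;
3. her other own centers.

**Observation 1.** *If the open centers share one label and there is exactly one at each position, then everyone is served in every arrival order.*

Indeed, each customer owns one open center, and it is her first choice whether or not she marks the label.

### 4.2. An upper bound for scattered supplies

Call a set of open centers *scattered* if centers with equal labels have equal positions. The centers with a given label then form a *group*, and the groups have independent uniform owners. A group is *small* if it has at most $\eta r/h^2$ centers. It is *nonempty* while one of its centers is unused.

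**Lemma 3.** *For each market there is an increasing affine function $\Lambda$, with $\Lambda(0)\ge0$, $\Lambda(1)=\rho$ and $\Lambda(3)\ge1$, such that the following holds. Fix $\iota$ and a scattered set of $mr\le3r$ centers whose groups are all small. Then the expected fraction of customers served is at most $\Lambda(m)+o(1)$, uniformly over such sets and over label sets.*

*Proof.* By passing to subsequences, we may assume that the number of centers divided by $r$ converges, and we call the limit $m$. We may also assume that the number of groups divided by $r$ converges to some $m'\le m$. If $m=0$, only $o(r)$ customers are served, so let $m>0$.

Put $K=h/\eta\le r/h$. Any $K$ groups contain at most $r/h$ centers. Order the groups of a customer's targets by the order of the targets, with fixed tie-breaking. With probability $1-o(1)$ the following two events hold.

- **(E1)** Only $o(r)$ customers mark a group that they own. Their expected number is at most $3\eta r$.
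- **(E2)** Every customer who arrives while her targets have at least $K$ nonempty groups marks one of the first $K$. Her marks are independent of the state she finds, so (E2) fails with probability at most $r(1-\eta)^K\le re^{-h}$.

Also, the number of centers owned by a fixed set of customers has variance at most $3r\cdot r/h=o(r^2)$.

*Market A.* Fix a small $\delta>0$, and put $k_0=\lceil r(m/(1+m)+\delta)\rceil$. Call the customers after $k_0$ *late*. With probability $1-o(1)$, they own at most $rm/(1+m)+o(r)$ centers.

Suppose they still have $K$ nonempty groups after customer $k_0$ has chosen. Their groups come first in the target order of each of the first $k_0$ customers. By (E1) and (E2), $k_0-o(r)$ of their centers were then taken, which is more than they own.

Hence at most $r/h$ of their centers remain. Late customers accept no other centers, so at most $k_0+r/h$ customers are served in total. Letting $\delta\to0$, the limiting fraction is at most

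$$
\frac{m}{1+m}\le\frac{1+m}{4}=:\Lambda(m).
$$

*Market B.* Use independent uniform arrival times in $[0,1]$, and put $p=1-e^{-m'}$. Place loyal customer $k$ at the point $k/r\in[0,a\beta]$. With probability $1-o(1)$, the following counts hold up to $o(r)$, simultaneously for all intervals.

- The loyal customers in an interval of length $x$ own $mxr$ centers.
- Of these customers, $pxtr$ own a group and arrive in a given time interval of length $t$.
- In such a time interval $atr$ roaming customers arrive, and $patr$ of them own a group.

For fixed intervals this follows from Chebyshev's inequality. The variance of the first count was bounded above. The other counts have variance $O(r)$, since changing one owner or one arrival time changes them by at most one. A finite grid of intervals and monotonicity give uniformity.

Let $t^*$ be the first time at which fewer than $K$ loyal groups are nonempty, with $t^*=\infty$ if this never happens. For $t<t^*$, let the *front* $z(t)$ be the point of the owner of the $K$th nonempty loyal group. Put $z(t^*)=a\beta$. The front is nondecreasing. We claim that, with probability $1-o(1)$ and uniformly for $t\le\min\{t^*,1\}$,

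$$
m\,z(t)=at+p\int_0^t\big(z(t)-z(\tau)\big)\,d\tau+o(1). \tag{6}
$$

To see this, we account for the $mz(t)r+o(r)$ centers owned by loyal customers in $[0,z(t)]$.

- *Unused centers.* These lie in the first $K$ nonempty groups or belong to the single customer at $z(t)$. There are $o(r)$ of them.
- *Centers taken by roaming customers.* By (E2), no roaming customer takes a loyal center beyond the current front. By (E1) and (E2), all but $o(r)$ of them take one at or behind it. They take $atr+o(r)$ centers.
- *Centers taken by loyal customers arriving at or behind the front.* Such a customer is served only if she owns one of the first $K$ nonempty groups. When $i$ customers have yet to arrive, the next one is such an owner with probability at most $K/i$. The expected total is at most $K(1+\ln r)=o(r)$.
- *Centers taken by loyal customers arriving beyond the front.* Such a customer finds her centers untouched, so she is served exactly when she owns a group. The relevant customers lie in the region $\{(x,\tau):\tau\le t,\ z(\tau-)<x\le z(t)\}$. A monotone curve meets $O(N)$ cells of an $N\times N$ grid, so the counts for rectangles extend uniformly to this region. This gives the integral term.

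This proves (6). Without its error term, (6) has the solution

$$
\bar z(t)=a\int_0^t\frac{d\tau}{m-p\tau},
$$

which reaches $a\beta$ at the time $\bar t=m\int_0^\beta e^{-p\xi}\,d\xi$. For $t\le\bar t$ we have $m-pt\ge me^{-\beta p}>0$.

Fix $t_1<\min\{\bar t,1\}$. On $[0,\min\{t^*,t_1\}]$, equation (6) gives

$$
(m-pt)\,|z(t)-\bar z(t)|\le p\int_0^t|z-\bar z|\,d\tau+o(1).
$$

By Gronwall's inequality, $z-\bar z=o(1)$ there. Since $\bar z(t_1)<a\beta$, it follows that $t^*>t_1$ with probability $1-o(1)$.

Loyal centers serve at most $a\beta mr+o(r)$ customers. A roaming customer's centers can serve only her. Before $t_1$ this happens $o(r)$ times, and afterwards at most $pa(1-t_1)r+o(r)$ times. Letting $t_1$ increase, the limiting fraction served is at most $a[\beta m+p(1-\bar t)^+]$.

Because $\bar t$ decreases in $p$, this bound is nondecreasing in $p$. As $p\le1-e^{-m}$, it is at most $a[\beta m+\psi(m)^+]$, where

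$$
\psi(m)=1-e^{-m}-m\big(1-E(m)\big),\qquad E(m)=\exp\big(-\beta(1-e^{-m})\big).
$$

Direct calculation gives $\psi(1)=c(1-s)=0.307\ldots$ and $\psi'(1)=-0.110\ldots$. Moreover,

$$
\psi''(m)=e^{-m}\Big[-1+\beta E(m)\big(m-2+\beta me^{-m}\big)\Big]<0\qquad(0\le m\le3),
$$

since $\beta(1+\beta/e)<1$. The tangent to $\psi$ at $1$ is positive on $[0,3]$, so it dominates $\psi^+$ there. We may thus take

$$
\Lambda(m)=a\big[\beta m+\psi(1)+\psi'(1)(m-1)\big].
$$

By (4), $\Lambda(1)=\gamma$. The slope is $0.314\ldots$, so $\Lambda(0)>0$ and $\Lambda(3)>1$. ∎

The random choice of $\eta$ removes the assumption that groups are small.

**Lemma 4.** *For every scattered set of $mr$ centers, the expected fraction served is at most $\Lambda(m)+3/I+o(1)$, uniformly.*

*Proof.* For $m\ge3$ there is nothing to prove. Otherwise, call a group *medium* if its size lies in $(\eta r/h^2,\eta rh^2]$, and *large* if it is bigger.

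These intervals are disjoint for different $\iota$. So the medium groups contain at most $3r/I$ centers in expectation.

There are at most $3/(\eta h^2)$ large groups. Each is acceptable to at most $1+\eta r\le2\eta r$ customers in expectation. Together they serve at most $6r/h^2$ customers in expectation.

By Lemma 1(b), the small groups serve no more customers than they would if all other groups were closed. Now apply Lemma 3 and the monotonicity of $\Lambda$. ∎

### 4.3. A reduction from label cover

A *label cover* instance is a bipartite graph $(V,V',\mathcal E)$, regular on each side, with a map $\pi_e:\Sigma\to\Sigma'$ on every edge. A labeling of $V$ by $\Sigma$ and of $V'$ by $\Sigma'$ satisfies $e=(v,w)$ if $\pi_e$ maps the label of $v$ to that of $w$.

We use the following consequence of the PCP theorem (Arora et al. 1998) and parallel repetition (Raz 1998); see Feige (1998) for regularity. *For every $\delta>0$ there are finite alphabets for which it is NP-hard to distinguish instances where all edges can be satisfied from instances where at most a $\delta$ fraction can.*

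**Theorem 2.** *Fix $\varepsilon>0$. Let $\rho=1/2$ under prescribed arrivals and $\rho=\gamma$ under random arrivals. In the unit case, with unit costs and $d=0$, it is NP-hard to distinguish the following alternatives.*

*(i) Some feasible set serves every customer, in every scenario and every order.*

*(ii) Every feasible set serves, in expectation, at most a $\rho+\varepsilon$ fraction of the customers.*

*Hence no polynomial-time algorithm approximates $\mathrm{OPT}$ within a constant larger than $\rho$ unless $\mathrm P=\mathrm{NP}$. No randomized algorithm does so unless $\mathrm{RP}=\mathrm{NP}$.*

*Proof.* Choose $I$, and then $h$, so that the error $3/I+o(1)$ in Lemma 4 is at most $\varepsilon/2$. This fixes $r$. Put $N=\lceil4r/\varepsilon\rceil$ and $\delta=\varepsilon/(4r^2N^2)$, and take a label cover instance with this $\delta$.

The locations are the triples $(i,v,\sigma)\in[r]\times V\times\Sigma$, and the budget is $r|V|$. To generate a scenario, choose $w\in V'$ uniformly, and choose $r$ independent uniform edges $e_i=(v_i,w)$ at $w$. Give the location $(i,v_i,\sigma)$ position $i$ and label $\pi_{e_i}(\sigma)$. Generate Market A or Market B on these locations. All other locations are unacceptable in this scenario.

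Since $r$ and the alphabets are constants, all scenarios and their probabilities can be listed in polynomial time.

*Completeness.* Suppose a labeling satisfies every edge. Open $(i,v,\sigma)$ for all $i$ and $v$, where $\sigma$ is the label of $v$. Each scenario then has one open center at each position, and all of them carry the label of $w$. Observation 1 gives (i).

*Soundness.* Suppose no labeling satisfies more than a $\delta$ fraction of the edges, and let $Y$ be feasible. Put

$$
Y_{i,v}=\{\sigma:(i,v,\sigma)\in Y\},\qquad M=\frac1r\sum_i|Y_{i,v_i}|.
$$

Each $v_i$ is uniform in $V$, so $\mathbb E\,M\le1$. By Markov's inequality, some $|Y_{i,v_i}|$ exceeds $N$ with probability at most $r/N$.

Fix $i\ne i'$. Let $\zeta$ be the probability that $Y_{i,v_i}$ and $Y_{i',v_{i'}}$ both have size at most $N$ and have intersecting images under $\pi_{e_i}$ and $\pi_{e_{i'}}$.

Label each $v$ by a uniform element of $Y_{i,v}$. For each $w$, choose a uniform edge $e'=(v',w)$, and label $w$ by the image under $\pi_{e'}$ of a uniform element of $Y_{i',v'}$. Use arbitrary labels when these sets are empty. This labeling satisfies at least a $\zeta/N^2$ fraction of the edges in expectation. Therefore $\zeta\le N^2\delta$.

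It follows that the open centers at the $r$ positions are scattered, except with probability $r/N+r^2N^2\delta\le\varepsilon/2$. Apply Lemma 4 conditionally on the edges. Since $\Lambda$ is nonnegative, increasing and affine, the expected fraction served is at most

$$
\mathbb E\,\Lambda(M)+\varepsilon\le\Lambda(1)+\varepsilon=\rho+\varepsilon.
$$

Finally, $r$ is constant, so the value of any set can be computed exactly in polynomial time. An algorithm with a better ratio would therefore distinguish (i) from (ii). ∎

The proof is unchanged if several units may be bought at one location, with $Y_{i,v}$ read as a multiset.

### 4.4. A consequence for online matching

In online matching with stochastic rewards and equal probabilities, each online vertex is offered to one unmatched offline neighbor. The offer succeeds with a common probability $\pi$. Ranking makes the offer to the first unmatched neighbor in one uniformly random order.

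View the offline vertices as customers, and the online vertices as unit centers ranked by their arrival. The usual linear programming benchmark is then $Q(y)$ with $y\equiv\pi$.

**Corollary 1.** *The competitive ratio of Ranking against this benchmark is exactly $\gamma$.*

*Proof.* Open each center independently with probability $\pi$. Ranking and FIFO both produce the unique stable matching for the two orders. Proposition 2 therefore gives the lower bound, which is due to Huang et al. (2023).

For the upper bound, take the customers of Market B. Give each of them $n$ online vertices of her own, with $\pi=1/n$. The vertices of loyal customers arrive first, in order of their owners, and are adjacent to their owner and to all roaming customers. The remaining vertices are adjacent only to their owners. The benchmark equals $r$.

As $n\to\infty$, the open centers become a Poisson$(r)$ number of singleton groups with independent uniform owners. Roaming customers behave as if they marked all loyal groups and none of their own, so (E1) and (E2) hold for them. The proof of Lemma 3 applies with $m=1$, and bounds the matched fraction by $\gamma+o(1)$. ∎

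## 5. Concluding Remarks

Competition among customers lowers the approximation threshold of service center location from $1-1/e$ to $1/2$ under prescribed arrivals, and to $\gamma$ in the unit case with random arrivals. In both settings, rounding the cooperative linear program is optimal. Data on arrival orders and tie-breaking cannot improve the worst-case ratio of an efficient algorithm.

Two cases are not settled here. With random arrivals, unit scores and indivisible capacities larger than one, our theorems place the threshold in $[1/2,\gamma]$ without determining it. Also, the reduction uses correlated customers within a scenario, so it gives no hardness bound for customers drawn independently from a single choice model.

## Appendix. Proof of Lemma 2

Put $m_1=m(1)$ and $\xi=(e^{m_1}-1)/(e-1)\in[0,1]$. Define

$$
P(t)=\int_{[t,1]}(e^{m}-1)\,d\nu,\qquad A(t)=P(t)-g(t).
$$

The atom at $1$ contributes $c\xi$ to $P$. By Fubini's theorem,

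$$
J=\int_0^1(g+Aq)\,dt-\int m\,d\nu.
$$

For $t>s$ we have $A=-c(1-\xi)=-(1-e^{m_1-1})\le0$ and $q\le e^{-m_1}$. Hence

$$
g+Aq\ge1-e^{-m_1}. \tag{7}
$$

For $t\le s$, note that $0\le e(c-g)\le ec(1-\kappa)\le c$. Therefore

$$
A\le(e-1)(c-g)+c\xi-g=e(c-g)-c(1-\xi)\le\xi e(c-g).
$$

If $q\ge1/e$, then $Aq\ge P/e-ge^{-m}$. If $q<1/e$, then

$$
Aq=A/e-A(1/e-q)\ge P/e-ge^{-m}-\xi(c-g).
$$

In both cases,

$$
g+Aq\ge g(1-e^{-m})+P/e-\xi(c-g). \tag{8}
$$

On $[0,s]$ we have $g=(1/c-t)g'$. Also,

$$
\int_0^s(c-g)\,dt=c-\gamma,\qquad \int_0^sP\,dt=\int_0^st\,(e^{m(t)}-1)\,g'(t)\,dt+cs\xi.
$$

Integrating (7) and (8) now yields

$$
J\ge\int_0^sg'(t)\,F_t(m(t))\,dt+H(m_1),
$$

where

$$
F_t(z)=\Big(\frac1c-t\Big)(1-e^{-z})+\frac te(e^z-1)-z,\qquad
H(z)=(1-s)(1-e^{-z})+\lambda_0\frac{e^z-1}{e-1}-\frac ze,
$$

and $\lambda_0=cs/e-c+\gamma=1/e-c(1-s)=0.0598\ldots$. It remains to show that both functions are nonnegative on $[0,1]$.

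We have $F_t(0)=F_t(1)=0$. The derivative $F_t'(z)=(1/c-t)e^{-z}+te^{z-1}-1$ is convex, and

$$
F_t'(1)=\frac1{e-1}+ct-1\le0.582+0.325-1<0.
$$

So the set where $F_t'<0$ is an interval ending at $1$. Thus $F_t$ first rises and then falls, and $F_t\ge0$.

Likewise $H(0)=H(1)=0$, and $H''\le-(1-s)/e+\lambda_0/c<-0.17+0.10<0$. By concavity, $H\ge0$. ∎
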